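\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\qs}{q_{\star}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Ruling out a planted clique by adaptive probing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'acz and Schiffer showed that about $n^2/k^2$ adaptive edge queries decide, with high probability, whether a $k$-clique has been planted in $G(n,1/2)$. We ask how many queries it takes to be \emph{certain} that none has. Tur\'an's theorem shows that order $n^2/k$ are needed. We prove that the threshold is $(1\pm\eps)(n^2/k)\log_2(n/k)$ whenever $C\log_2 n\le k\le n/(\log_2 n)^{C}$, where $C=C(\eps)$. Above the threshold a nonadaptive algorithm succeeds with high probability. Below it, every adaptive algorithm succeeds with probability at most $\exp(-\Omega(n^2/k))$. In the same range, this is also the threshold for identifying a planted clique with no possibility of error.

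We further show that, in this range, seeing the whole graph before choosing the queries saves only a constant factor. The reason is that, with high probability, every spanning subgraph of $G(n,1/2)$ of average degree $d\ge(\log_2 n)^2$ has an independent set of size $\Omega(n\log d/d)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A large clique planted in a random graph can be detected, and even located, by reading a small fraction of the graph. R\'acz and Schiffer~\cite{RS20} showed that, up to logarithmic factors, detection takes $n^2/k^2$ adaptive edge queries and recovery takes $n^2/k^2+n$. Their algorithms are correct with high probability, but the answers they collect prove nothing. When the test reports that there is no clique, most of the graph is unexplored. When the estimator reports a clique, most pairs inside it are unchecked, as the authors point out. In this paper we determine what it costs to remove the doubt.

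We use the model of~\cite{RS20}. There is an unknown graph $G$ on $[n]=\{1,\dots,n\}$. An algorithm asks, one pair at a time, whether a pair of vertices is an edge. It may use earlier answers, private randomness and unlimited computation. Under $\p_0$ we have $G\sim G(n,1/2)$. Under $\p_1$ we have $G\sim G(n,1/2,k)$, which is obtained from $G(n,1/2)$ by adding all edges inside a uniformly random $k$-set $K$.

A test $A$ outputs $0$ (no planted clique) or $1$. We call it \emph{sound} if it never misses a planted clique:
\[
 \p_1(A(G)=0)=0 .
\]
Say that a set of vertices \emph{survives} if no pair inside it has been found to be a non-edge. If a $k$-set survives, then the observed answers have positive probability under $\p_1$. So a test is sound exactly when, almost surely, it outputs $0$ only if no $k$-set survives. We write $\log$ for the logarithm in base $2$ and $\ln$ for the natural logarithm, and we put
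\[
 \qs:=\frac{n^2}{k}\log\frac nk .
\]

\begin{theorem}[Ruling out a planted clique]\label{thm:refute}
For every $\eps\in(0,1)$ there are $C,c>0$ such that the following holds for all large $n$ and all $C\log n\le k\le n/\log^Cn$.
\begin{enumerate}[(a)]
\item\label{refute_lb} Every sound test $A$ that makes at most $(1-\eps)\qs$ adaptive queries satisfies
\[
 \p_0(A(G)=0)\le\exp(-cn^2/k).
\]
\item\label{refute_ub} There is a sound test $A$ that makes at most $(1+\eps)\qs$ nonadaptive queries and satisfies $\p_0(A(G)=0)\ge1-2^{-k}$.
\end{enumerate}
\end{theorem}

By Tur\'an's theorem~\cite{Turan}, a sound test has to find about $n^2/(2k)$ non-edges before it can output~$0$. The content of part~\eqref{refute_lb} is the logarithmic factor and its constant, for arbitrary adaptive algorithms. The probability bound is optimal up to the value of $c$. Indeed, if we split $[n]$ evenly into $k-1$ parts and query all pairs inside the parts, then with probability at least $2^{-n^2/(2k-2)}$ all of them are non-edges.

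Is the logarithmic factor the cost of searching for a proof, or is there no shorter proof? A \emph{$k$-certificate} for $G$ is a set of non-edges of $G$ such that every $k$-set contains one of them. The size of the smallest one is the number of queries needed by an algorithm that knows $G$ in advance.

\begin{theorem}[Shortest certificates]\label{thm:cert}
There is an absolute constant $c>0$ such that, for $3\log n\le k\le n/\log^2n$, with probability $1-o(1)$ the smallest $k$-certificate for $G\sim G(n,1/2)$ has size between $c\qs$ and $3\qs$.
\end{theorem}

Some upper bound on $k$ is needed here. With high probability $G$ can be properly colored with $(1+o(1))n/\log n$ colors~\cite{GM75}. For $k\ge3n/\log n$, subdividing the color classes then gives a $k$-certificate of size $O(n^2/k)$.

We next turn to recovery. Consider estimators that either output a $k$-set or abstain. An estimator is \emph{errorless} if, under $\p_1$, it has probability zero of outputting a set other than $K$. It is \emph{safe} if, under $\p_1$, it has probability zero of outputting a set that is not a clique. Any estimator can be made safe by checking all pairs in its output. For large $k$ it is cheaper to eliminate all other candidates.

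\begin{theorem}[Finding the planted clique with certainty]\label{thm:find}
For every $\eps\in(0,1)$ there is $C>0$ such that the following holds for $G\sim G(n,1/2,k)$ with $C\log n\le k\le n/\log^Cn$.
\begin{enumerate}[(a)]
\item\label{find_lb} An errorless estimator that makes at most $(1-\eps)\qs$ adaptive queries abstains with probability $1-o(1)$. So does a safe estimator that makes at most $(1-\eps)\min\{k^2/2,\qs\}$ adaptive queries.
\item\label{find_ub} There is an errorless estimator that makes at most $(1+\eps)\qs$ queries and outputs $K$ with probability $1-o(1)$. If also $k\ge\sqrt n\log n$, then a safe estimator achieves this with at most $(1+\eps)\min\{k^2/2,\qs\}$ queries.
\end{enumerate}
\end{theorem}

These theorems add two boundaries to the phase diagram of~\cite{RS20}; see Figure~\ref{fig:phase}.

\begin{corollary}[Phase diagram]
Let $k=n^\gamma$ and allow $n^\delta$ queries, where $\gamma\in(0,1)$ and $\delta\in(0,2)$. Call a task possible if it can be carried out with success probability $1-o(1)$.
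\begin{enumerate}[(a)]
\item Sound detection and errorless recovery are possible if $\delta>2-\gamma$ and impossible if $\delta<2-\gamma$.
\item For $\gamma>1/2$, safe recovery is possible if $\delta>\min\{2\gamma,2-\gamma\}$ and impossible if $\delta<\min\{2\gamma,2-\gamma\}$.
\end{enumerate}
\end{corollary}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=5cm,y=2.1cm]
\draw[->] (0,0)--(1.12,0) node[right]{$\gamma$};
\draw[->] (0,0)--(0,2.2) node[above]{$\delta$};
\draw[dashed] (0,2)--(1,0);
\draw[dashed] (0.5,1)--(1,1);
\draw[very thick] (0,2)--(1,1);
\draw[very thick] (0.5,1)--(0.6667,1.3333);
\node[left] at (0,1) {$1$}; \node[left] at (0,2) {$2$};
\node[below] at (0.5,0) {$\frac12$}; \node[below] at (0.6667,0) {$\frac23$}; \node[below] at (1,0) {$1$};
\node[right] at (0.35,1.8) {\small sound detection, errorless recovery};
\node[left] at (0.72,0.45) {\small detection};
\node[below] at (0.83,1) {\small recovery};
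\node[right] at (0.58,1.12) {\small safe};
\end{tikzpicture}
\caption{Thresholds for $k=n^\gamma$ and $n^\delta$ queries. The dashed lines are from~\cite{RS20}. For $\gamma>1/2$, the threshold for safe recovery rises until $\gamma=2/3$ and then follows the upper line.}
\label{fig:phase}
\end{figure}

Two questions remain open. First, we do not know the constant in Theorem~\ref{thm:cert}. The test of Theorem~\ref{thm:refute} finds about $\qs/2$ non-edges, and this may be optimal. Second, we do not determine the sharp query threshold when $k$ is a fixed multiple of $\log n$, or when $n/k$ is at most a fixed power of $\log n$.

The algorithms are simple and are given in Section~\ref{sec:alg}. The main work is in the lower bounds, which we prove in Section~\ref{sec:lb}.

\subsection{Motivation}

A test with small error under $\p_1$ relies on the clique being placed independently of the queries. A group that knows which pairs will be inspected can arrange to avoid them. The output $0$ of a sound test holds however the graph was produced, and it can be audited from the list of answers alone. Theorem~\ref{thm:refute} gives the price of such an audit on a typical graph.

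Refutation is also the standard third task in the study of planted problems, alongside detection and recovery. For cliques it has been studied extensively with running time as the resource~\cite{FK00,BHKKMP}. We are not aware of earlier work on it with edge queries as the resource.

\subsection{Related work}

The query bounds of~\cite{RS20} have been extended to planted dense subgraphs~\cite{HMP}, to general planted subgraphs~\cite{Hul26}, and to nonadaptive low-degree tests~\cite{MVW}. These works allow errors of both kinds. Another line of work asks how many queries it takes to \emph{exhibit} a clique in a random graph~\cite{FGNRT,CFGH,RR26}. The martingale that doubles the weight of a set at each positive answer inside it is a basic tool there, and we use a variant of it.

A surviving set is an independent set in the graph of discovered non-edges. If the queries are fixed in advance, this is a random subgraph of a fixed graph. Greedy lower bounds for such subgraphs can be found in~\cite{PR26} and its references, and Frieze~\cite{Frieze} obtained the sharp constant for $G(n,p)$ by combining a second moment estimate with concentration. With adaptive queries, neither step is directly available. One answer can change all later queries, and the algorithm can locate a planted set and concentrate its queries there.

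Theorem~\ref{thm:cert} is related to logarithmic improvements of Tur\'an's theorem for $K_r$-free graphs of average degree $d$, initiated in~\cite{AEKS,Shearer}. For fixed $r$, the bound $c_rn\log d/d$ on the independence number was proved in a recent preprint~\cite{OAI}. Subgraphs of $G(n,1/2)$, however, are only guaranteed to be $K_r$-free for $r\approx2\log n$. For such $r$, the bound $\Omega\big((n/d)\sqrt{\log d/\log r}\big)$ of Bansal, Gupta and Guruganesh~\cite{BGG} gives Theorem~\ref{thm:cert} with $\sqrt{\log(n/k)/\log\log n}$ in place of $\log(n/k)$ in the lower bound.

Our proofs borrow several ideas. Section~\ref{sec:adaptive} uses planting to study an unplanted model, as in~\cite{ACO}, together with the Caro--Wei weights (see~\cite{AS}) and an overlap computation in the spirit of~\cite{MNSZ}. Section~\ref{sec:cert} uses an entropy version~\cite{Tao} of the weak regularity argument of Frieze and Kannan~\cite{FKan}, and a greedy algorithm with capped weights and an entropy potential, in the manner of Johansson (see~\cite{MR}).

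\section{Algorithms}\label{sec:alg}

\subsection{Ruling out a planted clique}

We split the vertices into blocks and read each block completely. A surviving set has at most about $2\log(n/k)$ vertices in a typical block, and this dictates the number of blocks.

\begin{lemma}\label{lem:blocks}
Let $k\le n$ and suppose that $r:=\lfloor k/(2\log(n/k)+6)\rfloor\ge1$. In any set of at most $n$ vertices there is a fixed collection of at most $n^2/(2r)$ pairs with the following property. If these pairs are queried in a uniformly random graph on the set, then with probability at least $1-2^{-k}$ no $k$-subset survives.
\end{lemma}

\begin{proof}
Split the vertices into $r$ blocks whose sizes differ by at most one, and take all pairs inside the blocks. Each vertex is in at most $n/r$ of these pairs. By convexity, a $k$-set contains at least $\frac k2(\frac kr-1)\ge k\log(en/k)+k$ of them. There are at most $(en/k)^k$ sets of size $k$, and a union bound finishes the proof.
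\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refute}\eqref{refute_ub}]
Query the pairs of Lemma~\ref{lem:blocks} and output $0$ if and only if no $k$-set survives. For large $n$ we have $k/(2\log(n/k)+6)\ge C/3$, and $n/k\to\infty$. Hence $n^2/(2r)\le(1+\eps)\qs$ if $C$ is large.
\end{proof}

\subsection{Finding the planted clique with certainty}

We first find a candidate and then eliminate its competitors. For the first step we use~\cite[Theorem~2(b)]{RS20}: if $k\ge3\log n$, then some algorithm outputs $K$ with probability $1-o(1)$ after at most
\[
 q_0:=3(n/k)^2\log^2n+2n\log n
\]
queries.

\begin{proof}[Proof of Theorem~\ref{thm:find}\eqref{find_ub}]
Let $k':=\lceil(1-\eps/4)k\rceil$ and $\sigma:=24\ln n/(\eps k)$. For large $C$ we have $\sigma\le1$.
\begin{itemize}
\item \textbf{Step 1:} Use $q_0$ queries to find a candidate $\wh K$. Abstain if $|\wh K|\ne k$.
\item \textbf{Step 2:} Query the pairs given by Lemma~\ref{lem:blocks} in $[n]\setminus\wh K$, with $k'$ in place of $k$.
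\item \textbf{Step 3:} Select each pair between $\wh K$ and $[n]\setminus\wh K$ independently with probability $\sigma$. Abstain if more than $2\sigma kn$ pairs are selected, and otherwise query them.
\end{itemize}
Output $\wh K$ if it is the only surviving $k$-set, and abstain otherwise. Since $K$ always survives, the estimator is errorless. We have $q_0\le(6/C+o(1))\qs$, as one sees by treating $k\le\sqrt n$ and $k>\sqrt n$ separately. For large $C$, Step~2 costs at most $(1+\eps/2)\qs$ and Step~3 costs $O(n\log n)=o(\qs)$. So the total is at most $(1+\eps)\qs$.

Since $\wh K=K$ with probability $1-o(1)$, it suffices to analyze Steps~2 and~3 when they are run with $K$ itself. With probability $1-o(1)$, Step~2 eliminates every set with at least $k'$ vertices outside $K$. A $k$-set with $i$ vertices outside $K$, where $1\le i<k'$, has at least $\eps k/4$ vertices in $K$. It therefore survives Step~3 with probability at most $(1-\sigma/2)^{i\eps k/4}\le n^{-3i}$. There are at most $n^{2i}$ such sets, so with probability $1-o(1)$ none survives. The budget in Step~3 is exceeded with probability $o(1)$.

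For the second statement, note that errorless estimators are safe. Alternatively, we can follow Step~1 by querying all pairs in $\wh K$. This costs at most $k^2/2+q_0$, and $q_0=o(k^2)$ when $k\ge\sqrt n\log n$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

Let $\alpha(\Gamma)$ denote the independence number of a graph $\Gamma$. The lower bounds follow from two propositions, which we prove in Sections~\ref{sec:adaptive} and~\ref{sec:cert}.

\begin{proposition}\label{prop:adaptive}
For every $\eps\in(0,1)$ there are $C,c>0$ such that the following holds for all large $n$. Let $q$ be an integer such that $d:=2q/n$ satisfies $\log^Cn\le d\le n-1$. If an algorithm makes at most $q$ adaptive queries to $G(n,1/2)$, and $\Gamma$ is the graph on $[n]$ formed by the non-edges it finds, then
\[
 \p_0\Big(\alpha(\Gamma)<(2-\eps)\frac{n\log d}{d}\Big)\le\exp\Big(-\frac{cnd}{\log d}\Big).
\]
\end{proposition}

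\begin{proposition}\label{prop:all}
There is an absolute constant $c>0$ such that the following holds with probability $1-o(1)$ for $G\sim G(n,1/2)$. For every integer $d$ with $\log^2n\le d\le n$, every spanning subgraph $\Gamma$ of $G$ with at most $nd/2$ edges has $\alpha(\Gamma)\ge cn\log d/d$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:refute}\eqref{refute_lb}]
Let $N:=n/k$, $q:=\lfloor(1-\eps)\qs\rfloor$ and $d:=2q/n$. For large $C$ and $n$,
\[
 \log^Cn\le N\le(1-\eps)N\log N\le d\le2(1-\eps)N\log N\le\min\{N^2,n-1\}.
\]
Hence $(2-\eps)n\log d/d\ge k$ and $nd/\log d\ge(1-\eps)n^2/(2k)$. A sound test outputs $0$ only when $\alpha(\Gamma)<k$, so Proposition~\ref{prop:adaptive} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
The upper bound follows from Lemma~\ref{lem:blocks}, since $r\ge k/(4\log(n/k)+12)$ there. For the lower bound, apply Proposition~\ref{prop:all}, with its constant $c\le1$, to the complement of $G$. Take $N:=n/k$ and $d:=\lfloor cN\log N\rfloor$, so that $\log^2n\le N\le d\le n$ for large $n$. Any $nd/2=(c/2-o(1))\qs$ or fewer non-edges leave a surviving set of size at least $cn\log d/d\ge k$.
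\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:find}\eqref{find_lb}]
There are finitely many pairs $(G,K)$, so an errorless or safe estimator keeps this property for almost every value of its private randomness. We may thus assume that it is deterministic. Condition on $K$ and on all pairs meeting $K$. The remaining queries form an adaptive algorithm on $G(n-k,1/2)$. Apply Theorem~\ref{thm:refute}\eqref{refute_lb} with $n-k$, $k+1$ and $\eps/2$ in place of $n$, $k$ and $\eps$. For large $C$, it shows that with probability $1-o(1)$ some $(k+1)$-set $S$ survives.

On this event several $k$-sets survive, and each has positive posterior probability of being $K$. So an errorless estimator abstains. Suppose that a safe estimator with fewer than $\binom k2$ queries outputs a set $\wh K$ on this event. Some pair $e\subseteq\wh K$ was not queried. Consider the graph whose non-edges are $e$ and the non-edges found. It produces the same answers, and it has a $k$-clique inside $S$, so it has positive probability under $\p_1$. But $\wh K$ is not a clique in this graph, a contradiction.
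\end{proof}

\subsection{Adaptive algorithms}\label{sec:adaptive}

To prove Proposition~\ref{prop:adaptive} we plant a clique without changing the distribution of the answers. An ordinary planted clique would soon be discovered, so ours retreats. It gives up a vertex once that vertex has taken part in too many forced answers, and it gives up a queried pair if the pair was unusually likely to lie in the clique. The first rule keeps the posterior distribution of the clique spread out. This in turn implies that neither rule is used often.

\medskip\noindent\textbf{Fixing the degrees.}
Put $\eta:=\eps/40$, $C:=20/\eta$, $c:=\eta^6/512$ and $L:=\log d$. Asymptotic notation refers to $n\to\infty$, uniformly in $d$ and in the algorithm, and implied constants may depend on $\eps$.

We may assume that the algorithm is deterministic and queries exactly $q$ distinct pairs $e_1,\dots,e_q$. The vector of answers $x$ is then uniform on $\{0,1\}^q$, where $1$ stands for an edge, and $e_t$ is a function of $x_{<t}=(x_1,\dots,x_{t-1})$. Suppose that the proposition fails. The graph of queried pairs has at most $(e(d+1))^n\le\exp(cnd/L)$ possible degree sequences. So there is a set $\Omega\subseteq\{0,1\}^q$ with $|\Omega|\ge2^q\exp(-2cnd/L)$ on which this degree sequence $(d_v)$ is constant and
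\begin{equation}\label{eq:contra}
 \alpha(\Gamma)<(2-\eps)nL/d .
\end{equation}
Let $P$ be the uniform distribution on $\Omega$, and let $p_t=p_t(x_{<t})$ be the conditional probability under $P$ that $x_t=1$. The chain rule for relative entropy and Pinsker's inequality give
\begin{equation}\label{eq:bias}
 \E_P\sum_{t=1}^q(p_t-1/2)^2\le\frac12\ln\frac{2^q}{|\Omega|}\le\frac{cnd}{L}.
\end{equation}

Let $V:=\{v:d_v\le d/\eta\}$, so that $|V|\ge(1-\eta)n$. For $u,v\in V$ define
\[
 \lambda_v:=\frac{2(1-6\eta)L}{d_v+\eta d},\qquad
 \lambda:=\frac{2L}{\eta d},\qquad
 \kappa:=\sum_{v\in V}\lambda_v,\qquad
 \theta_{vu}:=\frac{\lambda_v^2}{\lambda_u^2+\lambda_v^2}.
\]
Then $\lambda_v\le\lambda=o(1)$. By convexity $\sum_{v\in[n]}(d_v+\eta d)^{-1}\ge n/((1+\eta)d)$, and the vertices outside $V$ contribute at most $\eta^2n/d$ to this sum. Therefore
\begin{equation}\label{eq:kappa}
 \kappa\ge2(1-8\eta)nL/d\ge nL/d .
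\end{equation}
In particular $\kappa\to\infty$. Note also that
\begin{equation}\label{eq:theta}
 \theta_{vu}+\theta_{uv}=1,\qquad\theta_{vu}\ge\eta^4/5,\qquad\lambda_u\theta_{vu}\le\lambda_v/2 .
\end{equation}

\medskip\noindent\textbf{The retreating clique.}
Let $\nu$ be the law of a random subset of $V$ that contains each $v$ independently with probability $\lambda_v$. We construct answers $X_1,\dots,X_q$, sets $K_0\supseteq K_1\supseteq\dots\supseteq K_q$, and a growing graph $F$ of \emph{forced} pairs. We write $\p$ and $\E$ for their joint law and its expectation. The \emph{load} of $v$ is $\sum_{u:uv\in F}\theta_{vu}$, and the \emph{capacity} is $b:=(1-3\eta)L$.

Start with $K_0\sim\nu$ and $F$ empty. Once the first $t-1$ steps are defined, put
\[
 \pi_t:=\p(e_t\subseteq K_{t-1}\mid X_{<t}).
\]
Call step $t$ \emph{regular} if $p_t\ge2^{-1-\eta/2}$ and $\pi_t\le4\lambda^2/\eta$. This depends only on $X_{<t}$. Let $r_t:=(p_t-\pi_t)/(1-\pi_t)$ at regular steps and $r_t:=p_t$ at irregular steps. There are three cases.
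\begin{itemize}
\item If $e_t\not\subseteq K_{t-1}$, then $X_t=1$ with probability $r_t$, and $K_t:=K_{t-1}$.
\item If $e_t\subseteq K_{t-1}$ and the step is regular, then $X_t:=1$ and $e_t$ is added to $F$. We obtain $K_t$ by removing each endpoint of $e_t$ whose load now exceeds $b$.
\item If $e_t\subseteq K_{t-1}$ and the step is irregular, then $X_t=1$ with probability $r_t$, and $K_t:=K_{t-1}\setminus e_t$. We call $e_t$ a \emph{hit}.
\end{itemize}
At every step $\p(X_t=1\mid X_{<t})=p_t$, so $X$ has law $P$. Every queried pair inside $K_q$ was forced, so $K_q$ survives. We will contradict~\eqref{eq:contra} by showing that $\E|K_q|$ is close to $\kappa$.

The rules for updating $K_t$ and $F$ make sense for every initial set $A\subseteq V$ and every $x\in\Omega$. Let $F(A,x)$ be the final graph. Whether $e_t\in F(A,x)$ depends only on $A$ and $x_{<t}$. No load ever exceeds $b+1$, so~\eqref{eq:theta} gives
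\begin{equation}\label{eq:sparse}
 \text{every set $I$ spans at most $(b+1)|I|$ edges of $F(A,x)$,}
\end{equation}
and $F(A,x)$ has maximum degree at most $\Delta:=5L/\eta^4$.

Put $\xi_e(x):=x_t/r_t$ if $e=e_t$ for a regular step $t$, and $\xi_e(x):=0$ otherwise. At regular steps $1/r_t\le w:=2^{1+\eta}$ for large $n$. Let $R$ be the law on $\{0,1\}^q$ under which $x_t=1$ with conditional probability $r_t$. It has the same support $\Omega$ as $P$. Multiplying the transition probabilities, we find that
\begin{equation}\label{eq:posterior}
 \p(K_0=A\mid X=x)=Y(x)\,\nu(A)\prod_{e\in F(A,x)}\xi_e(x),\qquad\text{where }Y(x):=\frac{R(x)}{P(x)}.
\end{equation}

\medskip\noindent\textbf{The posterior is spread out.}
Fix an integer $j\ge2$ with $(1-\eta)^j\le\eta^2/4$, and put
\[
 \ell:=\lceil nd^{-1-\eta/2}\rceil,\qquad M:=\lceil d^{\eta/5}\rceil,\qquad m:=\lceil d^{3\eta/10}\rceil .
\]
A \emph{star} consists of a center in $V$ and an ordered list of leaves in $V$. Its \emph{spokes} are the pairs formed by the center and a leaf. A \emph{constellation} $S$ is a list of either $\ell$ stars with $j$ leaves each, or $2\ell$ stars with no leaves. We also write $S$ for its vertex set. We say that $S$ is \emph{scattered} for $(A,x)$ if
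\begin{itemize}
\item its vertices are distinct and belong to $A$,
\item no edge of $F(A,x)$ joins two different stars of $S$, and
\item every vertex outside $S$ has at most $j+1$ neighbors in $S$ in the graph $F(A,x)$.
\end{itemize}
Let $F_S(A,x)$ be $F(A,x)$ with the spokes of $S$ deleted, and define
\[
 Z_S(x):=\E_{B\sim\nu}\Big[\one\{S\text{ is scattered for }(S\cup B,x)\}\prod_{e\in F_S(S\cup B,x)}\xi_e(x)\Big].
\]
By~\eqref{eq:posterior},
\begin{equation}\label{eq:marginal}
 \p\big(S\text{ is scattered for }(K_0,X)\text{ and its spokes are forced}\mid X\big)
 \le YZ_S\prod_{v\in S}\lambda_v\prod_{\text{spokes }e}\xi_e .
\end{equation}

The constellations that matter are chosen by the algorithm, so we need a bound that holds for all of them at once. Forced pairs between leaves can make a single $Z_S$ too large, and we therefore average over the leaves. A \emph{template} $\cT$ specifies the centers of a constellation and, for each leaf position, an $M$-element subset of $V$. A random constellation from $\cT$ has these centers, and its leaves are drawn independently and uniformly from these subsets. Let $Z_\cT$ be the average of $Z_S$ over such a random $S$. A star of $\cT$ is \emph{stale} if one of its subsets meets a subset of an earlier star. Let $s(\cT)$ be the number of stale stars. A constellation without leaves is itself a template, with no stale stars.

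\begin{lemma}\label{lem:spread}
With $P$-probability $1-o(1)$, every template $\cT$ satisfies $Z_\cT\le2^\ell w^{j^2s(\cT)}$.
\end{lemma}

\begin{proof}
Fix $\cT$ and let $T$ be the set of all vertices appearing in it, so that $|T|\le\ell(2+jM)$. We bound the $m$th moment of $Z_\cT$ under $R$. Let $S_1,\dots,S_m$ be random constellations from $\cT$ and let $B_1,\dots,B_m\sim\nu$. Take these independent of each other and of $x\sim R$. Put $F_g:=F_{S_g}(S_g\cup B_g,x)$. Then
\[
 \prod_{g=1}^m\prod_{e\in F_g}\xi_e\le w^{\,\sum_g|F_g|-|\bigcup_gF_g|}\prod_{e\in\bigcup_gF_g}\xi_e .
\]
Given the $S_g$ and $B_g$, the last product has mean $1$ under $R$, because whether $e_t\in\bigcup_gF_g$ is determined by $x_{<t}$. Suppose that, whenever each $S_g$ is scattered for $(S_g\cup B_g,x)$, the exponent of $w$ is at most a quantity $\Xi$ that does not depend on $x$. It then follows that $\E_RZ_\cT^m\le\E w^\Xi$.

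To find such a $\Xi$, let $U_g:=T\cup B_1\cup\dots\cup B_{g-1}$ and split the edges of $F_g$ into three classes.
\begin{enumerate}[(i)]
\item \emph{Edges with an endpoint outside $U_g$.} These do not belong to $F_1,\dots,F_{g-1}$ and do not lie inside~$T$.
\item \emph{Edges inside $U_g$ but not inside $S_g$.} These lie inside $I:=(B_g\cap U_g)\setminus S_g$ or join $I$ to $S_g$. By~\eqref{eq:sparse} and scatteredness there are at most $(b+j+2)|B_g\cap U_g|$ of them.
\item \emph{Edges inside $S_g$.} Each joins two leaves of the same star. Call star $a$ of $S_g$ \emph{clean} if it is not stale and no two of its leaves are both leaves of star $a$ in a single $S_{g'}$ with $g'<g$.
\end{enumerate}
As $g$ varies, the edges of class (i) and the class (iii) edges of clean stars are all distinct. So we may take
\[
 \Xi:=(b+j+2)\sum_{g=1}^m|B_g\cap U_g|+j^2\cdot\#\{\text{stars of $S_1,\dots,S_m$ that are not clean}\}.
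\]
The two terms are independent, and we bound their exponential moments separately.

Let $y:=w^{b+j+2}$. For large $n$ we have $y\le d^{1-\eta}$, and so $m\lambda y=o(1)$. Let $n_v$ be the number of sets $B_g$ that contain $v$. The $n_v$ are independent $\mathrm{Bin}(m,\lambda_v)$ variables, and
\[
 \sum_g|B_g\cap U_g|=\sum_{v\in T}n_v+\sum_{v\in V\setminus T}(n_v-1)_+ .
\]
We have $\E y^{n_v}\le\exp(m\lambda y)$ and $\E y^{(n_v-1)_+}\le1+\sum_{i\ge2}(m\lambda)^iy^{i-1}\le1+2m^2\lambda^2y$. The first term of $\Xi$ thus contributes a factor of at most
\[
 \exp\big(m\lambda y|T|+2nm^2\lambda^2y\big)
 \le\exp\Big(m\cdot O\big(\ell Ld^{-4\eta/5}+nL^2d^{-1-7\eta/10}\big)\Big)=e^{o(m\ell)} .
\]
A star that is not stale fails to be clean with probability at most $mj^4/M^2=o(1)$, conditionally on all earlier choices. Since $j$ is a constant, the second term contributes a factor of at most $w^{j^2ms(\cT)}e^{o(m\ell)}$.

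By Markov's inequality, the bound in the lemma fails for $\cT$ with $R$-probability at most $2^{-m\ell}e^{o(m\ell)}$. There are at most $2n^{\ell(2+jM)}$ templates. This is $e^{o(m\ell)}$, because $d^{\eta/10}\ge\log^2n$. So the event $\mathcal B$ that some template fails has $R(\mathcal B)\le e^{-m\ell/2}$.

It remains to pass from $R$ to $P$. At a regular step $p_t-r_t=\pi_t(1-r_t)$, so the relative entropy of $\mathrm{Bernoulli}(p_t)$ with respect to $\mathrm{Bernoulli}(r_t)$ is at most $\pi_t^2(1-r_t)/r_t=O(\lambda^4)$. At an irregular step it is zero. Hence $\mathrm{KL}(P\|R)=O(q\lambda^4)=o(\ell)$. The data processing inequality now gives $P(\mathcal B)\le(\mathrm{KL}(P\|R)+\ln2)/(m\ell/2)=o(1)$.
\end{proof}

Let $\cE$ be the event that $X$ satisfies the conclusion of Lemma~\ref{lem:spread} and $Y(X)\le\eta^{-\ell}$. Since $\E_PY=1$, we have $\p(\cE^c)\le\eta+o(1)$. The size of $K_0$ has mean $\kappa$ and variance at most $\kappa$, so
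\begin{equation}\label{eq:bad}
 \E\big[|K_0|\one_{\cE^c}\big]\le\kappa\,\p(\cE^c)+\sqrt\kappa\le(\eta+o(1))\kappa .
\end{equation}

\medskip\noindent\textbf{Few vertices are given up.}
A ball of radius $4$ in $F$ has at most $2\Delta^4$ vertices, and so does a union of two balls of radius $2$. Put $\beta:=2\Delta^4(\ell-1)$. By~\eqref{eq:kappa}, $\beta=o(\kappa)$.

\begin{lemma}\label{lem:hits}
The number $h$ of hits satisfies $\E h\le(3\eta+o(1))\kappa$.
\end{lemma}

\begin{proof}
Let $N_1$ count the steps with $\pi_t>4\lambda^2/\eta$, and let $N_2$ count the steps with $p_t<2^{-1-\eta/2}$. The hits form a matching in $K_0$, and none of them belongs to $F$. Choosing greedily, we find at least $(h-\beta)_+^\ell$ lists of $\ell$ hits in which endpoints of different hits are at distance at least $3$ in $F$. The endpoints of such a list form a scattered constellation without leaves. Summing~\eqref{eq:marginal} over all lists of $\ell$ irregular steps whose pairs lie in $V$, we obtain on $\cE$
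\[
 \E\big[(h-\beta)_+^\ell\mid X\big]\le\eta^{-\ell}2^\ell\lambda^{2\ell}(N_1+N_2)^\ell .
\]
By Jensen's inequality, $\E[h\mid X]\le\beta+(2\lambda^2/\eta)(N_1+N_2)$ on $\cE$.

On the other hand, $\E h=\E\sum_{t\text{ irregular}}\pi_t\ge(4\lambda^2/\eta)\E N_1$. A step counted by $N_2$ has $1/2-p_t\ge\eta/8$, so~\eqref{eq:bias} gives $\E N_2\le64cnd/(\eta^2L)$. By~\eqref{eq:kappa} and the choice of $c$, this implies $(2\lambda^2/\eta)\E N_2\le\eta\kappa$. Using $h\le|K_0|/2$ and~\eqref{eq:bad} on $\cE^c$, we conclude that
\[
 \E h\le\tfrac12\E h+\eta\kappa+\tfrac12\eta\kappa+o(\kappa).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:overflow}
The expected number of vertices whose final load exceeds $b$ is at most $(2\eta+o(1))\kappa$.
\end{lemma}

\begin{proof}
Put $b':=(1-5\eta)L$. Call $v\in V$ \emph{light} if $\sum_{u\in V}\lambda_u\theta_{vu}\xi_{vu}\le b'$. This depends only on $X$. The sum has at most $d_v\le d/\eta$ nonzero terms, each at most $w\lambda$, and they are revealed one query at a time. At regular steps $p_t/r_t=1+o(1)$. So by~\eqref{eq:theta} the conditional means of the terms add up to at most
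\[
 (1+o(1))d_v\lambda_v/2\le(1-6\eta+o(1))L .
\]
The remaining martingale has variance $O(d\lambda^2)=O(L^2/d)$. By Chebyshev's inequality, $v$ fails to be light with probability $O(1/d)$. The expected number of such vertices is $O(n/d)=o(\kappa)$.

Let $h'$ be the number of light vertices whose final load exceeds $b$. There are at least $(h'-\beta)_+^\ell$ lists of $\ell$ such vertices at pairwise distance at least $5$ in $F$. Take them as centers, and give each one any $j$ distinct neighbors in $F$ as leaves. The resulting constellation is scattered and its spokes are forced. For each center $v$, the sum of $\prod_{i=1}^j\theta_{vu_i}$ over its possible lists of leaves is at least $(b-j)^j$. Hence~\eqref{eq:marginal} gives
\begin{equation}\label{eq:stars}
 (b-j)^{j\ell}\,\E\big[(h'-\beta)_+^\ell\mid X\big]
 \le Y\sum_SZ_S\prod_{a=1}^\ell\Big(\lambda_{v_a}\prod_{i=1}^j\lambda_{u_{a,i}}\theta_{v_au_{a,i}}\xi_{v_au_{a,i}}\Big),
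\end{equation}
where $S$ ranges over constellations with light centers $v_a$ and arbitrary leaves $u_{a,i}$.

We now fix $X$ and compare this sum with an average over templates. For light $v$, the numbers $\lambda_u\theta_{vu}\xi_{vu}/b'$ add up to at most $1$. Spread the missing mass uniformly over $V$ to get a probability distribution $\sigma_v$. For the other $v\in V$, let $\sigma_v$ be uniform on $V$. In both cases
\[
 \sigma_v(u)\le O(1/d)\one\{uv\text{ was queried}\}+2/n\le1/M .
\]
A distribution whose atoms are at most $1/M$ is a mixture of uniform distributions on $M$-element sets, since those are the extreme points. Form a random template $\cT$ as follows. Draw the $\ell$ centers independently with probabilities $\lambda_v/\kappa$. Then, for each leaf position of a center $v$, independently draw a set from the mixture representing $\sigma_v$. The sum over $S$ in~\eqref{eq:stars} is at most $(\kappa\,b'^{\,j})^\ell\,\E_\cT Z_\cT$.

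Every $u\in V$ is in at most $d/\eta$ queried pairs, and $\lambda/\kappa=O(1/n)$. So $\sum_v(\lambda_v/\kappa)\sigma_v(u)=O(1/n)$. It follows that, given the earlier stars, each star of $\cT$ is stale with probability $O(\ell M^2/n)=o(1)$. On $\cE$ we thus have $\E_\cT Z_\cT\le2^\ell(1+o(1))^\ell\le4^\ell$. Substituting into~\eqref{eq:stars} and applying Jensen's inequality, we get on $\cE$
\[
 \E[h'\mid X]\le\beta+\frac{4\kappa}{\eta}\Big(\frac{b'}{b-j}\Big)^j\le\beta+\frac{4\kappa}{\eta}(1-\eta)^j\le\beta+\eta\kappa .
\]
On $\cE^c$ we use $h'\le|K_0|$ and~\eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Each vertex of $K_0\setminus K_q$ is an endpoint of a hit or has final load above $b$. By Lemmas~\ref{lem:hits} and~\ref{lem:overflow} and by~\eqref{eq:kappa}, for large $n$,
\[
 \E|K_q|\ge(1-9\eta)\kappa\ge2(1-17\eta)nL/d>(2-\eps)nL/d .
\]
Since $X\in\Omega$ and $K_q$ is independent in $\Gamma$, this contradicts~\eqref{eq:contra}.
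\end{proof}

\subsection{Arbitrary certificates}\label{sec:cert}

We now prove Proposition~\ref{prop:all}; the notation of Section~\ref{sec:adaptive} is no longer in force. Here $\Gamma$ may depend on all of $G$. However, $G$ contains only about half of any large set of pairs that has a short description. We use this to approximate $\Gamma$ by a matrix whose entries are at most $3/4$, and then we run a greedy algorithm guided by that matrix.

We identify $\Gamma$ with its adjacency matrix. For an $n\times n$ matrix $J$, let
\[
 \|J\|_\square:=\max_{A,B\subseteq[n]}\Big|\sum_{u\in A,\,v\in B}J_{uv}\Big| .
\]
Grothendieck's inequality (see~\cite{AN}) implies that for all Euclidean vectors $a_u$ and $b_v$,
\begin{equation}\label{eq:groth}
 \Big|\sum_{u,v}J_{uv}\langle a_u,b_v\rangle\Big|\le8\|J\|_\square\max_u\|a_u\|_2\max_v\|b_v\|_2 .
\end{equation}
Let $\Gamma$ be a graph on $[n]$ with maximum degree at most $D$, and put $\tau:=D^{-1/7}$. A \emph{model} of $\Gamma$ is a symmetric matrix $W\in[0,3/4]^{n\times n}$ with row sums at most $D$ such that
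\[
 J_{uv}:=\frac{W_{uv}-\Gamma_{uv}}{1-W_{uv}}\qquad\text{satisfies}\qquad\|J\|_\square\le\tau nD .
\]

\begin{lemma}\label{lem:model}
Let $n$ be large and $D\ge\log^2n$. With probability at least $1-2^{-n}$, every spanning subgraph of $G\sim G(n,1/2)$ with maximum degree at most $D$ has a model.
\end{lemma}

\begin{proof}
Suppose not. Let $G$ be uniform among the graphs for which the conclusion fails, and let $\Gamma=\Gamma(G)$ be a subgraph of maximum degree at most $D$ with no model. The entropy of $G$ is at least $\binom n2-n$ bits.

We define $\sigma$-algebras $\cF_0\subseteq\cF_1\subseteq\cdots$, starting from the trivial one. Given $\cF_i$, put $Q^i:=\E[\Gamma\mid\cF_i]$ and $W^i:=\min\{Q^i,3/4\}$, entrywise. Since $W^i$ is not a model of $\Gamma$, there are sets $A_i,B_i$ and a sign $s_i$, depending on $G$, such that
\[
 s_i\sum_{u\in A_i,\,v\in B_i}\frac{W^i_{uv}-\Gamma_{uv}}{1-W^i_{uv}}>\tau nD .
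\]
Let $\cF_{i+1}$ be generated by $\cF_i$ and $(A_i,B_i,s_i)$. Taking the conditional expectation given $\cF_{i+1}$ yields
\begin{equation}\label{eq:increment}
 \tau nD\le4\sum_{u,v}|Q^{i+1}_{uv}-Q^i_{uv}|+\#\{(u,v):Q^i_{uv}>3/4\}.
\end{equation}

Each round reveals at most $2n+1$ bits, so the conditional entropy of $G$ given $\cF_i$ is at least $\binom n2-3n(i+1)$. If $Q^i_{uv}>3/4$, then $uv$ is an edge of $G$ with conditional probability above $3/4$, and its indicator has conditional entropy below $5/6$. By subadditivity, the last term of~\eqref{eq:increment} has expectation at most $36n(i+1)$. For $i<I:=\lfloor\tau D/72\rfloor$ it follows that
\[
 \E\sum_{u,v}|Q^{i+1}_{uv}-Q^i_{uv}|\ge\tau nD/8 .
\]

Let $\Phi_i:=\E\sum_{u,v}Q^i_{uv}\ln Q^i_{uv}$. Since $z\ln z\ge-z\ln n-1/n$ for $z\ge0$, we have $-2nD\ln n\le\Phi_i\le0$. Now use the martingale property of $Q^i$, the inequality $z'\ln(z'/z)-z'+z\ge(z'-z)^2/(2(z+z'))$, and Cauchy--Schwarz. For $i<I$ they give
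\[
 \Phi_{i+1}-\Phi_i\ge\E\sum_{u,v}\frac{(Q^{i+1}_{uv}-Q^i_{uv})^2}{2(Q^{i+1}_{uv}+Q^i_{uv})}\ge\frac{(\tau nD/8)^2}{4nD}=\frac{\tau^2nD}{256},
\]
where $0/0=0$. Hence $I\tau^2\le512\ln n$. But $I\tau^2$ has order $\tau^3D=D^{4/7}\ge\log^{8/7}n$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $D$ exceed a sufficiently large absolute constant. Suppose that $\Gamma$ has maximum degree at most $D$ and has a model $W$. Then every set $U$ of at least $n/2$ vertices contains an independent set of size at least $n\ln D/(8200D)$.
\end{lemma}

\begin{proof}
Put $\Lambda:=D^{1/50}$. We maintain weights $f\in(\{0\}\cup[1,\Lambda])^n$, starting from the indicator of $U$. At each step we select a vertex $v$ with $f_v>0$ and form
\[
 g^v_u:=f_u(1+J_{uv})=f_u\,\frac{1-\Gamma_{uv}}{1-W_{uv}} .
\]
The new weights $f^v$ are obtained from $g^v$ by setting to zero the coordinate $v$ and all coordinates larger than $\Lambda$. The support only shrinks, and it loses $v$ and its neighbors. So the selected vertices form an independent subset of $U$.

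Let $\phi(t):=t(1-\ln t/\ln\Lambda)$ with $\phi(0):=0$, and define
\[
 \Psi(f):=\sum_u\phi(f_u)-\frac{\Lambda^3}{D^2}\sum_u\big((Wf)_u-D\big)_+^2 .
\]
Initially $\Psi(f)=|U|\ge n/2$. We claim that if $\Psi(f)\ge n/4$, then some $v$ with $f_v>0$ has $\Psi(f^v)\ge\Psi(f)-41D/\ln\Lambda$. The process then selects at least $n\ln\Lambda/(164D)$ vertices, as required.

Setting coordinates to zero cannot increase the second sum in $\Psi$. Also, $\phi\le\Lambda$ on $[1,\Lambda]$ and $\phi<0$ above $\Lambda$. Thus
\begin{equation}\label{eq:zeroing}
 \Psi(f^v)\ge\Psi(g^v)-\Lambda .
\end{equation}
Let $s:=\sum_uf_u$ and $z_u:=((Wf)_u-D)_+$, so that $\|z\|_\infty\le\Lambda D$. The assumption $\Psi(f)\ge n/4$ implies $s\ge n/4$ and $\|z\|_2^2\le nD^2/\Lambda^2$. Choose $v$ at random with probability $f_v/s$. For any fixed vector $a$,
\begin{equation}\label{eq:cut}
 \Big|\E_v\sum_ua_uJ_{uv}\Big|=\frac{|a^{\top}Jf|}{s}\le8\|a\|_\infty\Lambda\tau D .
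\end{equation}

For the first sum in $\Psi$, since $W_{uv}\le3/4$,
\[
 \phi(g^v_u)=(1+J_{uv})\phi(f_u)-\frac{g^v_u}{\ln\Lambda}\ln\frac1{1-W_{uv}}
 \ge(1+J_{uv})\phi(f_u)-\frac{8f_uW_{uv}}{\ln\Lambda}.
\]
Moreover $f^{\top}Wf\le Ds+\|f\|_2\|z\|_2\le Ds+nD\le5Ds$. Together with~\eqref{eq:cut}, this gives
\begin{equation}\label{eq:first}
 \E_v\sum_u\phi(g^v_u)\ge\sum_u\phi(f_u)-8\Lambda^2\tau D-\frac{40D}{\ln\Lambda}.
\end{equation}

For the second sum, write $Wg^v=Wf+y^v$, where $y^v:=\sum_uJ_{uv}f_uW_u$ and $W_u$ is the $u$th column of $W$. Then
\[
 \sum_u\big((Wg^v)_u-D\big)_+^2\le\|z\|_2^2+2\langle z,y^v\rangle+\|y^v\|_2^2 .
\]
Applying~\eqref{eq:cut} with $a_u=f_u(Wz)_u\in[0,\Lambda^2D^2]$ gives $\E_v\langle z,y^v\rangle\le8\Lambda^3\tau D^3$. Each column of $J$ has norm at most $6\sqrt D$, and $W$ has operator norm at most $D$. So $\|y^v\|_2\le6\Lambda D^{3/2}$ for every $v\in[n]$. Also $\|f_uW_u\|_2\le\Lambda\sqrt D$. By~\eqref{eq:groth},
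\[
 \E_v\|y^v\|_2^2\le\frac{4\Lambda}{n}\sum_v\|y^v\|_2^2=\frac{4\Lambda}{n}\sum_{u,v}J_{uv}\langle f_uW_u,y^v\rangle\le192\Lambda^3\tau D^3 .
\]
Combining these estimates with~\eqref{eq:zeroing} and~\eqref{eq:first}, we obtain
\[
 \E_v\Psi(f^v)\ge\Psi(f)-\frac{40D}{\ln\Lambda}-\Lambda-8\Lambda^2\tau D-208\Lambda^6\tau D .
\]
Since $\Lambda^6\tau=D^{-4/175}$, the last three terms add up to at most $D/\ln\Lambda$ for large $D$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
With probability at least $1-n2^{-n}$, the conclusion of Lemma~\ref{lem:model} holds with $D=2d$ for every integer $d\in[\log^2n,n]$. If $\Gamma\subseteq G$ has at most $nd/2$ edges, then the set $U$ of vertices of degree at most $2d$ has size at least $n/2$. Delete all edges that do not lie inside $U$ and apply Lemma~\ref{lem:greedy}.
\end{proof}

\end{document}
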